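# Optimal Rates for Single-Run Estimation of Distortion Risk Sensitivities with Heavy-Tailed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn, Peng, Fu and Hu (2021) estimate the sensitivity of a truncated distortion risk measure at rate $n^{-1/2}$ when their generalized likelihood ratio weights have finite second moments. We find the optimal rate when the weights have only $p$ moments, $1<p\le2$, among all estimators that see the model and its derivatives at $n$ independently sampled inputs. We treat a scalar structural parameter and keep the truncation. We assume a positive Lipschitz density, a Lipschitz distribution sensitivity, and a pathwise derivative with bounded conditional second moment. If the $p$th moments of the weights are bounded conditionally on the output, the optimal rate for value-at-risk is $n^{-p/(p+2)}$. A localized estimator attains it, whereas the original estimator can be polynomially slower. Unless the distortion is absolutely continuous with a square-integrable derivative, every such estimator misses the rate $n^{-1/2}$ on some fixed smooth model whose weights have all moments below two.

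*Key words:* sensitivity analysis; distortion risk measure; generalized likelihood ratio; minimax lower bound; heavy tails

## 1. Introduction

Much of the appeal of infinitesimal perturbation analysis (IPA) and of likelihood ratio methods is that they obtain a derivative without rerunning the simulation. The generalized likelihood ratio (GLR) method of Peng et al. (2018, 2020) shares this property. It integrates by parts in one input, and so replaces the derivative of a discontinuous function by a random weight. We ask how accurate any single-run method can be when these weights are large or heavy-tailed.

The quantity to be differentiated is a distortion risk measure, written in quantile form as
$$\vartheta(\theta)=\int F^{-1}(u;\theta)\,\mu(du). \tag{1}$$
Here $F(\cdot;\theta)$ is the distribution function of the output $Z$, and $\mu(du)=-dw(1-u)$ for a distortion function $w$. Value-at-risk (VaR) corresponds to a point mass. Glynn, Peng, Fu and Hu (2021), henceforth GPFH, estimate $\vartheta'$ from two GLR weights $A$ and $B$. They prove a central limit theorem (CLT) at rate $n^{-1/2}$ when $\mu$ is supported away from $0$ and $1$ and both weights have finite second moments. The moment condition is a real restriction. It fails, for example, when the integration by parts uses a gamma input with shape between one and two.

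This paper gives matching lower and upper bounds, for every such $\mu$, when the weights have $p\in(1,2]$ moments. The parameter is scalar and structural, and the regularity conditions are (H.1)–(H.2) below. The lower bound allows the estimator to see the sampled inputs and every derivative of the model at those inputs. It therefore covers IPA, kernel smoothing, GLR weights of any order, and any combination of these. There are three main consequences.

First, suppose the $p$th moments are bounded conditionally on $Z$. The optimal rate for VaR, and for every distortion with a jump, is then $n^{-p/(p+2)}$. With only an unconditional bound it is $\min\{n^{-(p-1)/p},n^{-1/3}\}$.

Second, the exponent two in the hypothesis of GPFH cannot be lowered by changing the single-run estimator. If $\mu$ has no square-integrable density, every such estimator misses the rate $n^{-1/2}$ on a fixed $C^\infty$ model whose weights have all moments below two. If $\mu$ has such a density, the rate is attainable. For a knock-out payoff the obstruction extends to smooth distortions, including the mean.

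Third, the GPFH estimator is not rate-optimal under conditional moment bounds with $p<2$. For a gamma input of shape $3/2$ its error has exact order $n^{-1/3}$, while our estimator achieves every exponent below $3/7$.

Earlier work gives rates for particular estimators. For quantile sensitivities, the batched IPA estimator of Hong (2009) approaches $n^{-1/3}$, and the kernel estimator of Liu and Hong (2009) attains $n^{-2/5}$ under second-order smoothness. Cao and Wan (2017) integrate IPA estimators against a distortion. Jiang et al. (2025) use GLR and kernel estimators within stochastic approximation, assuming a bounded score. Cao et al. (2026) approach $n^{-1/3}$ by finite differences. Conditional Monte Carlo (Fu et al. 2009, Peng et al. 2021) can attain $n^{-1/2}$, but it uses the model away from the sampled inputs, so our lower bound does not apply to it. We know of no earlier lower bound of the present kind.

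Several of our tools are borrowed. Splitting a payoff into a pathwise part and a weighted part is the localization of Fournié et al. (1999), whose variance was optimized by Kohatsu-Higa and Pettersson (2002) and Bouchard et al. (2004). Hall and Yatchew (2007) showed that finite-variance derivative data can restore the rate $n^{-1/2}$ in nonparametric regression. The rate $n^{-(p-1)/p}$ for a mean with $p$ moments is known to be optimal; see Devroye et al. (2016). We describe the risk by a modulus as in Donoho and Liu (1991), randomize the model cell by cell as in Bakhvalov (1959), and pass to a fixed hard model as in Chapter 3 of Györfi et al. (2002). The main new step is Lemma 1. It hides a prescribed change of the quantile sensitivity in steep ramps that the runs are unlikely to hit.

We write $s'$ for the exponent conjugate to $s$, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. Section 2 proves the matching bounds. Section 3 evaluates them and treats the second moment condition. Section 4 gives confidence intervals, and Section 5 gives two examples.

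## 2. The General Theory

Let $Z=g(\Upsilon;\theta)$, where $\theta\in\mathbb R$ and the input vector $\Upsilon$ has a known density $q$ that does not involve $\theta$. We estimate $\vartheta'(0)$ and omit $\theta$ when it is zero. Let $\partial_1$ denote differentiation in the first input. The pathwise derivative and the weights of GPFH are
$$D=\partial_\theta g,\qquad B=\frac1{\partial_1g}\Big(\partial_1\log q-\frac{\partial_1^2g}{\partial_1g}\Big),\qquad A=-DB-\frac{\partial_1\partial_\theta g}{\partial_1g},$$
all evaluated at $(\Upsilon;0)$.

A *single-run estimator* $\delta_n$ is a measurable, possibly randomized, function of $n$ independent and identically distributed (iid) inputs with density $q$ and of the values of $g$ and all its existing partial derivatives at those inputs and $\theta=0$. It may depend on $q$, on $\mu$ and on the constants below.

Fix $\epsilon\in(0,1/4]$ and a probability measure $\mu$ on $J=[\epsilon,1-\epsilon]$. Suppose that $Z$ has a density $f$, and put
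$$Q=F^{-1},\qquad d(z)=-\partial_\theta F(z;0),\qquad M=d/f,\qquad I=[Q(\epsilon/2),Q(1-\epsilon/2)].$$
For constants $L\ge1$, $b\ge1$ and $p\in(1,2]$, consider the following conditions.

**(H.1)** On $I$, the functions $f$ and $d$ are $L$-Lipschitz, $1/L\le f\le L$, and $E[D^2\mid Z=z]\le L^2$.

**(H.2)** The GLR and IPA identities hold. That is, $\vartheta'(0)=\int M(Q(u))\,\mu(du)$ and, on $I$,
$$f(z)=E[\mathbf 1\{Z\le z\}B],\qquad d(z)=-E[\mathbf 1\{Z\le z\}A]=f(z)E[D\mid Z=z].$$

**(H.3)** $E[(|A|+|B|)^p]\le(Lb)^p$.

**(H.4)** $E[(|A|+|B|)^p\mid Z=z]\le(Lb)^p$ on $I$.

Let $\mathcal P_\infty(p,b)$ be the class of models satisfying (H.1)–(H.3), and let $\mathcal P_p(p,b)$ be the subclass that also satisfies (H.4). We treat both as $\mathcal P_s(p,b)$ with $s\in\{p,\infty\}$.

Put $\beta=b\,n^{-1/p'}$. Call a Lipschitz function $m$ *admissible* on an interval if, with Lebesgue norms on that interval,
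$$\|m\|_2\le n^{-1/2},\qquad \|m'\|_{s'}\le\beta,\qquad \|m'\|_\infty\le1 .$$
We will show that the optimal error has the order of
$$\Omega_n=\sup\Big\{\int m\,d\mu:\ m\text{ admissible on }J\Big\}. \tag{2}$$
The constant $n^{-1/2}$ is admissible, and every admissible function is bounded by $3$. Thus $n^{-1/2}\le\Omega_n\le3$.

### 2.1. The Lower Bound

The hard models have two independent standard normal inputs. Let $\Delta\in C^\infty([0,1]^2)$ satisfy $|\Delta|\le2$ and $|\partial_u\Delta|\le\Lambda$. Put $a=1/(1+\Lambda)$ and
$$g(v_1,v_2;\theta)=v_1+a\tanh(\theta/a)\,\Delta(\Phi(v_1),\Phi(v_2)). \tag{3}$$
Then $1/2\le\partial_1g\le3/2$. Write $U=\Phi(\Upsilon_1)$, $Y=\Phi(\Upsilon_2)$ and $\bar\Delta(u)=\int_0^1\Delta(u,y)\,dy$. At $\theta=0$,
$$Z=\Upsilon_1,\qquad D=\Delta(U,Y),\qquad B=-Z,\qquad A=ZD-\varphi(Z)\,\partial_u\Delta(U,Y). \tag{4}$$
We claim that (H.2) holds, with
$$f=\varphi,\qquad d(z)=\varphi(z)\bar\Delta(\Phi(z)),\qquad \vartheta'(0)=\int\bar\Delta\,d\mu. \tag{5}$$

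To check this, let $z_\theta\to z$ as $\theta\to0$, and let $v_\theta$ solve $g(v_\theta,\Upsilon_2;\theta)=z_\theta$. Then $F(z_\theta;\theta)=E\Phi(v_\theta)$ and $|v_\theta-z_\theta|\le2|\theta|$. Also $(v_\theta-z_\theta)/\theta\to-\Delta(\Phi(z),Y)$. By bounded convergence,
$$\theta^{-1}\big[F(z_\theta;\theta)-\Phi(z_\theta)\big]\to-\varphi(z)\bar\Delta(\Phi(z)).$$
Taking $z_\theta=z$ gives $d$. Taking $z_\theta=F^{-1}(u;\theta)$, which is within $2|\theta|$ of $Q(u)$, gives $\partial_\theta F^{-1}(u;0)=\bar\Delta(u)$. Bounded convergence in (1) then gives $\vartheta'(0)$. The identities for the weights follow by integrating $\varphi B=\varphi'$ and $\varphi A=-\partial_1(\varphi D)$ over the first input.

By *$n$ observations of $\Delta$* we mean $n$ iid uniform points of $[0,1]^2$, together with the values of $\Delta$ and all its partial derivatives at those points. For known $a$, they determine everything that a single-run estimator sees in model (3). From now on $c=1/100$.

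**Lemma 1.** *Let $m\in C^\infty[0,1]$ be admissible on $[0,1]$, let $\eta>0$, and let $\ell\ge1$ be an integer. There are a constant $\Lambda$ and random functions $\Delta_0,\Delta_1\in C^\infty([0,1]^2)$ such that, for $\sigma=0,1$, every realization satisfies:*

*(i) $|\Delta_\sigma|\le2$, $|\partial_u\Delta_\sigma|\le\Lambda$, and $\Delta_\sigma(u,y)=0$ for $y$ near $0$ and near $1$;*

*(ii) $\|\bar\Delta_\sigma-\sigma cm\|_{C^\ell}\le\eta$;*

*(iii) $\int_0^1|\partial_u\Delta_\sigma(u,y)|^p\,dy\le b^p$, for every $u$ if $s=p$, and on average over $u$ if $s=\infty$.*

*Moreover, the laws of $n$ observations of $\Delta_0$ and of $\Delta_1$ are within $1/10$ in total variation.*

*Proof.* We first replace $cm$ by a random staircase. Put $\rho_0=n^{-1}(|m'|/\beta)^{s'}$. This equals $(|m'|/b)^{p'}$ if $s=p$, and $|m'|/(bn^{1/p})$ if $s=\infty$. Hence $\rho_0\le1$ and $\int\rho_0\le1/n$. Choose a polynomial $\rho$ with $c\rho_0<\rho<c\rho_0+c/n$ on $[0,1]$. Then $0<\rho<1$ and $\int\rho\le2c/n$.

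Let $\kappa\le2$ be a smooth probability density with compact support in $(0,1)$. With $\{t\}$ denoting the fractional part, set
$$\zeta(x,t)=\frac1{\rho(x)}\kappa\Big(\frac{\{t\}}{\rho(x)}\Big),\qquad \chi(u,t)=cm(0)+c\int_0^um'(x)\,\zeta(x,Kx+t)\,dx .$$
The function $\zeta$ is smooth and $1$-periodic in $t$, with $\int_0^1\zeta\,dt=1$ and $\int_0^1\zeta^p\,dt\le2\rho^{1-p}$. For $T$ uniform on $[0,1]$ it follows that
$$E\chi(u,T)=cm(u),\qquad E|\partial_u\chi(u,T)|^p\le2c^p|m'(u)|^p\rho(u)^{1-p}. \tag{6}$$
Since $\rho>c\rho_0$, the last bound is at most $2cb^p$ if $s=p$. If $s=\infty$, it is at most $2c(n\beta)^{p-1}|m'(u)|$, whose integral is at most $2cn^{p-1}\beta^p=2cb^p$.

The function $\Xi(x,t)=m'(x)\int_0^t(\zeta(x,v)-1)\,dv$ is smooth and periodic in $t$, and
$$\chi(u,t)-cm(u)=\frac cK\Big[\Xi(u,Ku+t)-\Xi(0,t)-\int_0^u(\partial_x\Xi)(x,Kx+t)\,dx\Big].$$
Fix $K$ so large that this is at most $cn^{-1/2}$ in absolute value. Since $|m|\le2$, we obtain
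$$|\chi|\le1,\qquad \|\chi(\cdot,t)\|_2\le2cn^{-1/2}\quad\text{for all }t. \tag{7}$$
If $\{Ku+t\}>\rho(u)$, then $\chi(\cdot,t)$ is constant near $u$. For independent uniform $U$ and $T$, this inequality fails with probability $\int\rho\le2c/n$.

Next we give each of many cells its own staircase and its own random height. Let $\xi_j,T_j$, $1\le j\le N$, be independent, with $T_j$ uniform and $\xi_j$ having density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $\lambda:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to one on $[1/N,1-1/N]$. Define
$$\Delta_\sigma(u,y)=\sum_{j=1}^N\lambda(Ny-j+1)\big[\xi_j+\sigma\chi(u,T_j)\big].$$
Property (i) holds with $\Lambda=\sup|\partial_u\chi|$. Furthermore,
$$\bar\Delta_\sigma=\frac{\int\lambda}{N}\sum_j\big[\xi_j+\sigma\chi(\cdot,T_j)\big],\qquad \int_0^1|\partial_u\Delta_\sigma|^p\,dy\le\frac1N\sum_j|\partial_u\chi(\cdot,T_j)|^p .$$
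Apply (6) and the strong law of large numbers in the separable Banach spaces $C^\ell[0,1]$ and $C[0,1]$. For large $N$, properties (ii) and (iii) hold for both values of $\sigma$ on an event $G$ of probability at least $1-c$. We also take $N\ge(n^2+2n)/c$.

It remains to compare the observations at points $(U_i,Y_i)$. Except with probability $c$, the $Y_i$ fall in distinct cells, at points near which the cutoff equals one. They then select independent pairs $(\xi,T)$. When $\sigma=1$, except with further probability $2c$, every selected staircase is constant near the corresponding $U_i$. Consider therefore the ideal experiment in which all derivatives are zero and the observed values are
$$\xi_i'+\sigma\chi(U_i,T_i'),\qquad 1\le i\le n,$$
for fresh iid pairs $(\xi'_i,T'_i)$. The actual observations are within $c$ of it in total variation if $\sigma=0$, and within $3c$ if $\sigma=1$.

Define the Hellinger distance as the $L^2$ distance between square roots of densities. It bounds total variation, and its square is subadditive over products. The root density of $\xi$ has a weak derivative of squared $L^2$ norm $\pi^2/4$. A shift by $x$ therefore has squared Hellinger distance at most $\pi^2x^2/4$. By (7), even if the $T_i'$ are revealed, the two ideal experiments have squared distance at most $n(\pi^2/4)(4c^2/n)=\pi^2c^2$.

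Finally, condition the pairs $(\xi_j,T_j)$ on $G$. This changes each law by at most $c$. The total distance is at most $(6+\pi)c<1/10$. □

**Theorem 1.** *There is $L_0(\epsilon)$ such that the following holds whenever $L\ge L_0(\epsilon)$. For every $n$ and every single-run estimator $\delta_n$, some model of the form (3) in $\mathcal P_s(p,b)$ satisfies*
$$P\big(|\delta_n-\vartheta'(0)|\ge\Omega_n/2000\big)\ge2/5 .$$

*Proof.* Take an admissible function on $J$ whose $\mu$-integral is at least $3\Omega_n/4$. Reflect it at both ends of $J$. The extension is defined on $[-1/4,5/4]$, and each of the three norms grows by a factor of at most three. Divide by three and mollify. This gives a smooth $m$, admissible on $[0,1]$, with $\int m\,d\mu\ge\Omega_n/5$.

Apply Lemma 1 with $\ell=1$ and $\eta=c\Omega_n/20$. Then $|\bar\Delta_\sigma'|\le2$, and (4) gives $|A|+|B|\le3|Z|+|\partial_u\Delta_\sigma|$. By (5) and (iii), all the resulting models lie in $\mathcal P_s(p,b)$ once $L$ exceeds a constant depending only on $\epsilon$.

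By (5) and (ii), $\vartheta'(0)\le\eta$ when $\sigma=0$, and $\vartheta'(0)\ge3\eta$ when $\sigma=1$. Comparing $\delta_n$ with $2\eta$ therefore identifies $\sigma$ whenever $|\delta_n-\vartheta'(0)|<\eta$. If $\sigma$ is a fair bit, every test errs with probability at least $(1-1/10)/2=9/20$. Some realization of the model thus has the stated property. □

The restriction to single-run estimators is needed. A method that can evaluate whole sections $\Delta(\cdot,Y_i)$ can average the bounded unbiased quantities $\int\Delta(u,Y_i)\,\mu(du)$.

### 2.2. A Matching Estimator

We split $\mu$ into a part estimated by IPA, a part estimated with the weights, and a remainder. Call $(k,r,\gamma)\in L^2(J)\times L^s(J)\times[0,\infty)$ a *splitting* if
$$\Big|\int m\,d\mu-\int_J(mk+m'r)\,du\Big|\le\gamma\|m'\|_\infty\quad\text{for all Lipschitz }m\text{ on }J. \tag{8}$$
We extend $k$ and $r$ by zero outside $J$.

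The first $\lfloor n/2\rfloor$ runs supply pilot estimates. Write $\mathrm{av}_1$ for an average over these runs, and $\mathrm{av}_2$ for an average over the remaining $n_2$ runs. Fix a smooth symmetric probability density $\psi$ supported in $[-1,1]$. Put $\tau=n^{-1/4}$ and $\psi_\tau(x)=\psi(x/\tau)/\tau$, and define
$$\hat f(z)=\mathrm{av}_1\,\psi_\tau(z-Z_i),\qquad \hat d(z)=\mathrm{av}_1\,D_i\psi_\tau(z-Z_i),$$
$$\hat F(z)=\int_{-\infty}^z\hat f,\qquad \hat Q=\hat F^{-1},\qquad \hat M=\hat d/\hat f .$$
For a run in the second half, put $\hat U=\hat F(Z)$ and, when $\hat U\in J$,
$$W=-\frac{A+\hat M(Z)B+\hat M'(Z)}{\hat f(Z)}-\big(D-\hat M(Z)\big)\frac{\hat f'(Z)}{\hat f(Z)^2}.$$
The estimator is
$$\hat\delta_n=\int\hat M(\hat Q(u))\,\mu(du)+\mathrm{av}_2\Big[k(\hat U_i)\big(D_i-\hat M(Z_i)\big)+r(\hat U_i)W_i\Big]. \tag{9}$$
Runs with $\hat U_i\notin J$ contribute zero. We set $\hat\delta_n=0$ if $\hat f$ vanishes somewhere on $\{\hat F\in J\}$.

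**Theorem 2.** *For every $x>0$ there are $C$ and $n_0$, depending only on $x,\epsilon,L$ and $\psi$, with the following property. For $n\ge n_0$, every splitting and every model in $\mathcal P_s(p,b)$, with probability at least $1-x$,*
$$|\hat\delta_n-\vartheta'(0)|\le C\big(n^{-1/2}+n^{-1/2}\|k\|_2+\beta\|r\|_s+\gamma\big). \tag{10}$$
*There is a splitting, depending only on $\mu,\epsilon,n,p,s$ and $b$, for which the right side is at most $2C\Omega_n$.*

*Proof.* Let $F_n(z)=\mathrm{av}_1\mathbf 1\{Z_i\le z\}$ and $H_n(z)=\mathrm{av}_1D_i\mathbf 1\{Z_i\in I,\ Z_i\le z\}$. Symmetrize, order the runs by $Z_i$, and apply Doob's $L^2$ inequality to the random signs. This gives
$$E\|F_n-F\|_\infty+E\|H_n-EH_n\|_\infty\le4(1+L)\lfloor n/2\rfloor^{-1/2}.$$
Both suprema are therefore $O(n^{-1/2})$ on an event of probability at least $1-x/2$. Condition on a first half in this event. All implied constants below depend only on $x,\epsilon,L,\psi$.

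Let $I'=[Q(3\epsilon/4),Q(1-3\epsilon/4)]$. Its distance from the complement of $I$ is at least $\epsilon/(4L)$, which exceeds $\tau$ for large $n$. For $j=0,1,2$, the $j$th derivatives of $\psi_\tau*(F_n-F)$ and $\psi_\tau*(H_n-EH_n)$ are $O(n^{-1/2}\tau^{-j})$. By (H.1) and the symmetry of $\psi$, smoothing changes $F$ by $O(\tau^2)$ on $I'$, and changes $f$ and $d$ by $O(\tau)$. Hence, on $I'$,
$$|\hat F-F|=O(n^{-1/2}),\qquad|\hat f-f|+|\hat d-d|=O(n^{-1/4}),\qquad|\hat f'|+|\hat d'|=O(1). \tag{11}$$
For large $n$ it follows that $\{\hat F\in J\}\subset I'$ and $\sup_J|\hat Q-Q|=O(n^{-1/2})$. It also follows that $\hat f\ge1/(2L)$ and $|\hat M|+|\hat M'|=O(1)$ on $I'$.

We first bound the conditional bias. Put $e=(d-\hat Mf)/\hat f$ and $m=e\circ\hat Q$. The function $m$ is Lipschitz on $J$ with constant $O(1)$. By (H.2), $f'=fE[B\mid Z=\cdot]$ and $d'=-fE[A\mid Z=\cdot]$ almost everywhere on $I$. Differentiating $e$ therefore gives $e'=fE[W\mid Z=\cdot]$. The substitution $u=\hat F(z)$ now yields
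$$E\big[k(\hat U)(D-\hat M(Z))\big]=\int_Jmk\,du,\qquad E\big[r(\hat U)W\big]=\int_Jm'r\,du .$$
By (8), the conditional mean of $\hat\delta_n$ is $\int(\hat M+e)\circ\hat Q\,d\mu+O(\gamma)$. By (11),
$$\hat M+e-M=(\hat M-M)(\hat f-f)/\hat f=O(n^{-1/2}).$$
Since $M$ is Lipschitz, also $M\circ\hat Q-M\circ Q=O(n^{-1/2})$. The conditional bias is thus $O(n^{-1/2}+\gamma)$.

We next bound the fluctuations. The same substitution gives $E[k(\hat U)^2(D-\hat M(Z))^2]=O(\|k\|_2^2)$. The centered average of the terms involving $k$ therefore has $L^2$ norm $O(n^{-1/2}\|k\|_2)$.

Because $|W|=O(1+|A|+|B|+|D|)$, the $L^p$ norm of $r(\hat U)W$ is $O(b\|r\|_s)$. Here we use (H.3) if $s=\infty$ and (H.4) if $s=p$. The inequality of von Bahr and Esseen (1965) states that $E|\sum X_i|^p\le2\sum E|X_i|^p$ for independent centered $X_i$ and $1\le p\le2$. The centered average of the terms involving $r$ thus has $L^p$ norm $O(\beta\|r\|_s)$. Markov's inequality gives (10).

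For the last assertion, embed $C^1(J)$ in $L^2(J)\times L^{s'}(J)\times C(J)$ by $m\mapsto(m,m',m')$. Give the product the norm
$$\max\{n^{1/2}\|m_1\|_2,\ \beta^{-1}\|m_2\|_{s'},\ \|m_3\|_\infty\}.$$
By (2), the functional $m\mapsto\int m\,d\mu$ has norm at most $\Omega_n$. The Hahn–Banach and Riesz theorems provide $k\in L^2$, $r\in L^s$ and a signed measure $\omega$, of total variation $\gamma$, such that
$$\int m\,d\mu=\int_J(mk+m'r)\,du+\int m'\,d\omega,\qquad n^{-1/2}\|k\|_2+\beta\|r\|_s+\gamma\le\Omega_n .$$
This proves (8) for $m\in C^1(J)$. For Lipschitz $m$, approximate $m'$ almost everywhere by continuous functions bounded by $\|m'\|_\infty$, and use dominated convergence. Finally, recall that $n^{-1/2}\le\Omega_n$. □

## 3. Application to VaR and to the Second Moment Condition

Theorems 1 and 2 reduce the problem to the evaluation of $\Omega_n$. Set
$$R_n=\begin{cases}\min\{(b/n)^{p/(p+2)},\ n^{-1/3}\},&s=p,\\[2pt] \min\{b\,n^{-(p-1)/p},\ n^{-1/3}\},&s=\infty.\end{cases}$$

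**Proposition 1.** *For every $\alpha\in J$, we have $\tfrac12\mu(\{\alpha\})R_n\le\Omega_n\le3R_n$. Hence, for $L\ge L_0(\epsilon)$, the optimal single-run rate over $\mathcal P_s(p,b)$ is $R_n$ for VaR and for every distortion with a jump.*

*Proof.* Put $h=1/(nR_n^2)\le1$. The two entries in the definition of $R_n$ are the fixed points of the nonincreasing maps $R\mapsto\beta(nR^2)^{-1/s}$ and $R\mapsto(nR^2)^{-1}$. Therefore
$$R_n=(nh)^{-1/2}=\min\{\beta h^{1/s},h\}.$$
These relations show that $m(u)=\tfrac12R_n(1-|u-\alpha|/h)^+$ is admissible, which gives the lower bound.

Conversely, each $u\in J$ lies in an interval $J_0\subset J$ of length $h/2$. For admissible $m$, Hölder's inequality gives
$$|m(u)|\le\frac2h\int_{J_0}|m|+\int_{J_0}|m'|\le\sqrt{\frac2{nh}}+\min\{\beta h^{1/s},h\}\le3R_n.\qquad\square$$

For VaR at a level $\alpha>\epsilon$, the estimator can be made explicit. For $0<h\le\alpha-\epsilon$, take
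$$k(u)=h^{-1}\mathbf 1\{\alpha-h\le u\le\alpha\},\qquad r(u)=(u-\alpha+h)\,k(u). \tag{12}$$
Then $mk+m'r=(mr)'$ on the window, so (8) holds with $\gamma=0$. Under (H.4), the bound (10) has order $(nh)^{-1/2}+\beta h^{1/p}$. For fixed $b$, choosing $h$ of order $n^{-(2-p)/(2+p)}$ gives the rate $n^{-p/(p+2)}$.

For $p>4/3$ this is faster than the kernel rate $n^{-2/5}$. It remains optimal for these $p$ if $f$ and $d$ are also required to have bounded second derivatives. To see this, replace the tent in the proof by a smooth bump of comparable height and width. Its second derivative is $O(R_n/h^2)=O(n^{(4-3p)/(p+2)})$, so the proof of Theorem 1 applies with $\ell=2$.

Proposition 1 is also informative when $p=2$. For large $n$, the error $b/\sqrt n$ cannot be improved under the unconditional moment bound. Under the conditional bound it can be reduced to $\sqrt{b/n}$, and no further.

The hard models in Theorem 1 change with $n$, whereas the CLT of GPFH concerns a fixed model. We now show that the rate $n^{-1/2}$ fails in that sense as well.

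**Theorem 3.** *Let $L\ge L_0(\epsilon)$.*

*(a) If $\mu$ has a square-integrable density, then (9), with $k$ equal to that density and $r=0$, has error $O_P(n^{-1/2})$ on every class $\mathcal P_s(p,b)$.*

*(b) Otherwise, for every sequence $(\delta_n)$ of single-run estimators, there is a model for which*
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\delta_n-\vartheta'(0)|\ge x\big)\ge2/5\quad\text{for every }x>0. \tag{13}$$
*The model has two independent standard normal inputs and $g\in C^\infty(\mathbb R^3)$, with $1/2\le\partial_1g\le3/2$ and $|D|\le2$. Its functions $f$ and $d$ are $C^\infty$. For every $p\in(1,2)$, it lies in $\mathcal P_p(p,b)$ for some finite $b$.*

*Proof.* Part (a) is (10) with $\gamma=0$.

For (b), let $\|\mu\|$ denote total variation. We will use only that the target is $\int\bar\Delta\,d\mu$ for a finite signed measure $\mu$ with no $L^2$ density. By the Riesz theorem, integration against such a measure is unbounded on the smooth functions in the unit ball of $L^2[0,1]$. We can therefore choose smooth $t_j$ with
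$$\|t_j\|_2\le1,\qquad 2^{-j}c\Big(\int t_j\,d\mu-2\|\mu\|\Big)\ge2j,\qquad j\ge1 .$$

Let $p_j=2-1/(j+1)$ and $m_j=n_j^{-1/2}t_j$. Choose the increasing integers $n_j$ so large that $\|m_j\|_{C^j}\le1$ and $m_j$ is admissible on $[0,1]$ for $n=n_j$, $b=1$ and $s=p=p_j$. This is possible because $p_j'>2$. Apply Lemma 1 with $\ell=j$ and $\eta=cn_j^{-1/2}$, independently for each $j$, to obtain $\Delta^{(j)}_0$, $\Delta^{(j)}_1$ and $\Lambda_j$. With independent fair bits $\sigma_j$, set
$$\Delta(u,y)=\Delta^{(j)}_{\sigma_j}(u,2^jy-1),\qquad 2^{-j}\le y\le2^{1-j}.$$
Define $g$ by (3), using $a=1/(1+\Lambda_j)$ on the $j$th strip. Each piece vanishes near the edges of its strip, and the strips accumulate only at $v_2=-\infty$. Thus $g$ is smooth, and the bounds on $\partial_1g$ and $D$ hold.

For $p<2$, properties (i) and (iii) and Jensen's inequality give
$$\sup_u\int_0^1|\partial_u\Delta|^p\,dy\le1+\sum_{j:\,p_j<p}\Lambda_j^p<\infty .$$
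The derivation of (4) and (5) was carried out for fixed $Y$. It needs only the bounds on $\partial_1g$ and $\Delta$ and the integrability of $\partial_u\Delta$, so it still applies. Furthermore, $\bar\Delta=\sum_j2^{-j}\bar\Delta^{(j)}_{\sigma_j}$, where $\|\bar\Delta^{(j)}_{\sigma_j}\|_{C^j}\le1$ by (ii). Hence $\bar\Delta$ is smooth and $|\bar\Delta'|\le1$. Every realization therefore has all the stated regularity properties.

Fix $j$ and condition on all the other pieces. By (ii) and the choice of $t_j$, the possible targets under $\sigma_j=1$ exceed those under $\sigma_j=0$ by at least $2jn_j^{-1/2}$. Moreover, $n_j$ runs can be simulated from $n_j$ observations of $\Delta^{(j)}_{\sigma_j}$. A run falls in the $j$th strip with probability $2^{-j}$ and then uses a fresh observation; otherwise it is computed from the known pieces. As in Theorem 1, the quantity
$$\pi_j(g)=P\big(\sqrt{n_j}\,|\delta_{n_j}-\vartheta'(0)|\ge j\ \big|\ g\big)$$
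has expectation at least $9/20$. The reverse Fatou lemma gives $E\limsup_j\pi_j(g)\ge9/20$, so some realization satisfies (13). □

The model in (b) satisfies conditions (C.1)–(C.4) of GPFH at $\theta=0$, together with their smoothness assumptions on $f$ and $d$. Its weight $B$ is Gaussian. Thus replacing $E[A^2]<\infty$ by finiteness of all lower moments already rules out a general CLT at rate $n^{-1/2}$, whichever single-run estimator is used.

## 4. Large-Sample Confidence Intervals

If the window in (12) is slightly narrower than the optimal one, the IPA term dominates the error. This gives normal confidence intervals for VaR sensitivities even when the weights have infinite variance.

Fix a model in $\mathcal P_p(p,b)$ and a level $\alpha\in(\epsilon,1-\epsilon]$, and put $z_0=Q(\alpha)$. Assume that $E[D^4\mid Z=z]$ is bounded on $I$, and that $v(z)=\operatorname{Var}(D\mid Z=z)$ is continuous and positive at $z_0$. Define
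$$X_i=h^{1/2}k(\hat U_i)\big(D_i-\hat M(Z_i)\big),\qquad \hat v=\mathrm{av}_2X_i^2 .$$

**Proposition 2.** *Under these assumptions, let $\mu$ be the point mass at $\alpha$ and use the splitting (12). If $nh\to\infty$ and $h=o(n^{-(2-p)/(2+p)})$, then*
$$\sqrt{n_2h/\hat v}\;\big(\hat\delta_n-\vartheta'(0)\big)\Rightarrow N(0,1).$$

*Proof.* Condition on the first half as in Theorem 2; the excluded probability can be made arbitrarily small. The bias is $O(n^{-1/2})$, and the centered weighted term is $O_P(\beta h^{1/p})$. Both bounds are $o((nh)^{-1/2})$ by the choice of $h$. By (11),
$$EX_i^2=\frac1h\int_{\alpha-h}^{\alpha}\Big(\big[v+(M-\hat M)^2\big]\frac f{\hat f}\Big)(\hat Q(u))\,du\to v(z_0).$$
Similarly, $EX_i=O(h^{1/2})$ and $EX_i^4=O(1/h)=o(n)$. Lyapunov's theorem gives $\sqrt{n_2}\,(\mathrm{av}_2X_i-EX_i)\Rightarrow N(0,v(z_0))$. Chebyshev's inequality gives $\hat v\to v(z_0)$ in probability. □

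## 5. Applications

### 5.1. A Gamma Input

This example shows that the GPFH estimator can fall short of the optimal rate. Let $Z=\Upsilon_1+(1+\theta)\Upsilon_2$. The inputs are independent with unit scale, $\Upsilon_1$ is gamma with shape $\nu\in(1,2)$, and $\Upsilon_2$ is exponential. Then
$$D=\Upsilon_2,\qquad B=\frac{\nu-1}{\Upsilon_1}-1,\qquad A=-\Upsilon_2B .$$
At $\theta=0$, $Z$ is gamma with shape $\nu+1$, and $\Upsilon_1/Z$ is an independent $\mathrm{Beta}(\nu,1)$ variable. Hence $M(z)=z/(\nu+1)$, and
$$E[\Upsilon_1^{-p}\mid Z=z]=\frac{\nu z^{-p}}{\nu-p},\qquad p<\nu .$$
The density of $\Upsilon_1$ is absolutely continuous and vanishes at zero. Integration over $\Upsilon_1$ and the implicit function theorem therefore give (H.2). For every $p\in(1,\nu)$, the model lies in $\mathcal P_p(p,b)$ for suitable $L$ and $b$.

Let $z_n$ be the empirical $\alpha$-quantile and $z_0=Q(\alpha)$. For VaR the GPFH estimator is
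$$\delta_n^{\rm G}=-\frac{\sum_iA_i\mathbf 1\{Z_i\le z_n\}}{\sum_iB_i\mathbf 1\{Z_i\le z_n\}}.$$
We have $z_n-z_0=O_P(n^{-1/2})$, and $E[(|A|+|B|)\mathbf 1\{|Z-z_0|\le t\}]=O(t)$. Replacing $z_n$ by $z_0$ thus changes each sample average by $O_P(n^{-1/2})$. Put $V=(A+M(z_0)B)\mathbf 1\{Z\le z_0\}$, which has mean zero. Then
$$\delta_n^{\rm G}-\vartheta'(0)=-\frac{n^{-1}\sum_iV_i+O_P(n^{-1/2})}{f(z_0)+o_P(1)} .$$

Since $P(\Upsilon_1\le t)\sim t^\nu/\Gamma(\nu+1)$ as $t\downarrow0$, conditioning on $\Upsilon_2$ gives, as $x\to\infty$,
$$x^\nu P(\pm V>x)\to\frac{(\nu-1)^\nu}{\Gamma(\nu+1)}E\Big[\big((M(z_0)-\Upsilon_2)^\pm\big)^\nu\,\mathbf 1\{\Upsilon_2<z_0\}\Big]>0 .$$
Sums of $n$ iid centered variables with such tails, divided by $n^{1/\nu}$, converge to a nondegenerate $\nu$-stable law (Feller 1971, Section XVII.5). The GPFH error therefore has exact order $n^{-(\nu-1)/\nu}$. By taking $p$ close to $\nu$, estimator (9) achieves every exponent below $\nu/(\nu+2)$, and $\nu/(\nu+2)>(\nu-1)/\nu$ for all $\nu<2$. This particular model has further smoothness, which neither estimator exploits.

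### 5.2. A Knock-Out Option

With a discontinuous payoff, smooth distortions no longer escape the lower bound. Let $g(\Upsilon;\theta)$ now be a terminal log price, with distribution function $F$. For a log strike $z_1$ and a log barrier $z_2>z_1$, consider the payoff
$$Z^*=(e^{g}-e^{z_1})^+\,\mathbf 1\{g<z_2\}.$$
Let $w$ be any nondecreasing, continuously differentiable distortion that is positive on $(0,1]$. The choice $w(t)=t$ gives the expected payoff. The distortion risk of $Z^*$ is
$$\vartheta_*(\theta)=\int_{z_1}^{z_2}w\big(F(z_2;\theta)-F(z;\theta)\big)e^z\,dz .$$
In the models constructed for Theorem 3, $F$ is Lipschitz in $\theta$ uniformly in $z$. By (5),
$$\vartheta_*'(0)=\int_{z_1}^{z_2}w'\big(\Phi(z_2)-\Phi(z)\big)\big[d(z)-d(z_2)\big]e^z\,dz=\int\bar\Delta\,d\mu_* .$$
The signed measure $\mu_*$ does not depend on $\Delta$. It is the sum of a measure with bounded density and an atom at $\Phi(z_2)$ of mass
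$$-\varphi(z_2)\int_{z_1}^{z_2}w'\big(\Phi(z_2)-\Phi(z)\big)e^z\,dz<0 .$$
It therefore has no $L^2$ density, and the proof of Theorem 3(b) gives the following result.

**Proposition 3.** *For every such $w$ and every sequence of single-run estimators of $\vartheta_*'(0)$, there is a log price model with the regularity in Theorem 3(b) for which (13) holds with $\vartheta_*$ in place of $\vartheta$.*

## 6. Conclusion

For truncated distortions and the classes $\mathcal P_s(p,b)$, the optimal single-run error has the order of the modulus (2). For VaR with conditionally bounded $p$th moments, that order is $n^{-p/(p+2)}$. It is attained using only the output, the pathwise derivative and the two GLR weights, so higher derivatives of the sample path cannot improve it. Below two moments, the rate $n^{-1/2}$ is available exactly when $\mu$ has a square-integrable density.

The optimal splitting uses $p$ and $b$, and we have not shown that it can be chosen from the data without loss. It also remains to determine how the rate improves when a fixed number of additional model evaluations is allowed on each run.
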